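\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\dkl}[2]{D_{KL}\left(#1 \,\middle\|\, #2\right)}
\newcommand{\List}{\mathsf{List}}
\DeclareMathOperator{\tv}{TV}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

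\title{The Query Complexity of Correlated Sampling from Autoregressive Models with Applications to Speculative Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A correlated sampler turns a distribution and a random seed into a sample, in such a way that nearby distributions usually produce the same sample. We determine how many next-token queries this takes for autoregressive models of length $n$. With $Q \geq \mathrm{poly}(n)$ queries, the best possible ratio between the probability of disagreement and the Hellinger distance is, up to a constant factor, $\exp(\Theta(\log^3 n / \log^2 Q))$. Thus every sampler making polynomially many queries disagrees with constant probability on two models at total variation distance $n^{-\Omega(1)}$, and a guarantee independent of $n$ takes $\exp(\Theta(\log^{3/2} n))$ queries. The lower bound rests on a new isoperimetric inequality for densities whose successive marginals have comparable heights. We apply it to speculative decoding, where requiring the output to be independent of the draft model is known to cost at most a factor of two for a single token. For long outputs, we show that this requirement costs a polynomial factor in the number of rounds under every polynomial verification budget.
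\end{abstract}

\section{Introduction}

Two parties hold distributions $\nu$ and $\mu$ and share a random seed. Without communicating, each must draw a sample from its own distribution, and they would like the two samples to coincide. This task, called correlated sampling, has a classical solution: the probability of disagreement can be kept below $2\tv(\nu,\mu)$, whatever the size of the domain \citep{broder1997,kleinberg2002,holenstein2007}. It is a basic tool in replicable and private learning \citep{ghazi2021,bun2023}. For language models, it is used to compare models \citep{corvelo2025}, to generate counterfactual text \citep{chatzi2024}, and to make accelerated decoding reproducible \citep{daliri2025}.

The classical solution reads the whole distribution. A language model, however, is a distribution on exponentially many strings of length $n$, and we access it by asking for the law of the next token after a given prefix. The usual remedy is to apply correlated sampling to one token at a time. This takes only $n$ queries, but the errors at different positions add up, and two models at total variation distance $O(n^{-1/2})$ can then disagree with constant probability. Ordinary sampling and likelihood evaluation each take $n$ queries, so one might hope that polynomially many queries also remove this loss. We study the following question:
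\begin{quotation}
\textit{How many next-token queries are needed to sample from an autoregressive model so that any two nearby models, given the same seed, usually produce the same string?}
\end{quotation}
To our knowledge, no superlinear lower bound was known. We answer the question for all sufficiently large polynomial budgets and beyond, up to constants in the exponent. Call the worst ratio between the probability of disagreement and the Hellinger distance the \emph{distortion} of a sampler. We show that the optimal distortion with $Q$ queries is, up to a constant factor,
\[
    \exp\left( \Theta\left( \frac{\log^3 n}{\log^2 Q} \right) \right).
\]
With $n^a$ queries it is therefore $n^{\Theta(1/a^2)}$, and it becomes bounded only when $Q = \exp(\Theta(\log^{3/2} n))$. Our main result is the lower bound, which holds for arbitrary adaptive algorithms with unlimited computation.

Our principal application concerns \emph{speculative decoding} \citep{leviathan2023,chen2023}. Here a cheap draft model $\mu$ proposes continuations, an expensive target model $\nu$ is evaluated on up to $B$ prefixes in each parallel round, and the output must have law $\nu$. In the standard scheme, replacing the draft model changes the text produced from a given seed. \citet{daliri2025} introduced \emph{drafter-invariant} decoding, in which the text depends only on the target and the seed, and showed that for one token invariance at most doubles the probability of rejection. This leaves open whether invariance is also nearly free for long outputs, where the best decoders verify whole blocks at once \citep{sun2025}. We show that it is not. If the next-token laws of the two models are within KL divergence $\delta$, block verification needs $O(n\delta)$ rounds. Every drafter-invariant decoder with $B = \delta^{-a}$ needs $n\delta^{1-\Omega(1/a^2)}$ rounds in the worst case.

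Earlier work is discussed in Appendix~\ref{app:related}. Our contributions are as follows:
\begin{itemize}
    \item In Theorem~\ref{thm:upper}, we construct, for each $w \geq 2$, an exact correlated sampler with $n^{O(w)}$ queries and distortion $O(n^{O(1/w^2)})$.
    \item In Theorem~\ref{thm:lower}, we prove that this tradeoff is optimal up to the constants in the exponents, even for two tokens and even if the sampler may have constant bias. The proof uses an isoperimetric inequality, Theorem~\ref{thm:iso}, whose statement does not involve algorithms.
    \item In Theorem~\ref{thm:decoding}, we prove a polynomial separation between drafter-invariant and unrestricted speculative decoding.
\end{itemize}

\paragraph{Notation} Logarithms are natural, and $c, C$ denote positive universal constants that may change between occurrences. The vocabulary $\cV$ is finite, with $|\cV| \geq 2$. We write $x_{<t}$ and $x_{\leq t}$ for prefixes of a string $x$, $vx$ for a concatenation, and $v \preceq x$ if $v$ is a prefix of $x$ (possibly $x$ itself). The Hellinger distance is given by $H(\nu,\mu)^2 = \sum_x (\sqrt{\nu(x)} - \sqrt{\mu(x)})^2$. Recall that $\tv \leq H \leq \sqrt{2\tv}$ and $H^2 \leq D_{KL}$. An unadorned norm is Euclidean.

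\section{Problem Setup and Notation}\label{sec:setup}

A \emph{model} $\nu$ of length $n$ is a collection of distributions $\nu(\cdot | v)$ on $\cV$, one for each string $v$ of length less than $n$. It defines the distribution $\nu(x) = \prod_t \nu(x_t | x_{<t})$ on $\cV^n$, and distances between models refer to these distributions. A \emph{query} at $v$ returns the whole vector $\nu(\cdot | v)$. A model is \emph{binary} if $\cV = \{0,1\}$.

\begin{definition}\label{def:sampler}
A \emph{correlated sampler} is a deterministic algorithm that receives a seed $\omega$ from a fixed probability space, adaptively queries a model $\nu$, and returns $X(\nu) = X(\nu,\omega) \in \cV^n$. It \emph{makes $Q$ queries} if its expected number of queries is at most $Q$ for every $\nu$. It has \emph{bias} $\zeta$ if the law of $X(\nu)$ is within total variation distance $\zeta$ of $\nu$ for every $\nu$, and it is \emph{exact} if $\zeta = 0$. It has \emph{distortion} $L$ if, for all $\nu$ and $\mu$,
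\[
    \pp_\omega\left( X(\nu,\omega) \neq X(\mu,\omega) \right) \leq L \cdot H(\nu,\mu).
\]
\end{definition}

Apart from measurability, we place no restriction on computation. The two standard samplers lie at opposite ends of the range of budgets.

\begin{example}[Exponential Race]\label{ex:race}
Let the seed contain independent standard exponential variables $E_i$, indexed by a countable set. Given nonnegative weights $W_i$ with a positive finite sum, the \emph{race} returns the index minimizing $E_i/W_i$. This index is $i$ with probability proportional to $W_i$. If $W_i, W_i' > 0$, the races for weights $W$ and $W'$ both return $i$ with probability
\[
    \frac{1}{\sum_k \max(W_k/W_i, W_k'/W_i')} \geq \frac{\min(W_i,W_i')}{\sum_k \max(W_k,W_k')}.
\]
Summing over $i$ gives the known bound \citep{moulton2018,daliri2025}
\begin{equation}\label{eq:race}
    \pp(\text{the two winners differ}) \leq \frac{\sum_i |W_i - W_i'|}{\sum_i \max(W_i,W_i')}.
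\end{equation}
A race among all strings is thus exact and has distortion $2$, but it queries every prefix.
\end{example}

\begin{example}[One Token at a Time]\label{ex:token}
Running an independent race for each position takes $n$ queries. By \eqref{eq:race}, Pinsker's inequality and the chain rule, the probability of disagreement is at most $\sqrt{2n \dkl{\nu}{\mu}}$. The factor $\sqrt{n}$ does occur. For independent bits with means $1/2$ and $1/2 + 1/n$, the Hellinger distance is $O(n^{-1/2})$, while the outputs differ with probability at least $1 - 1/e$.
\end{example}

Our problem is to determine what happens between these extremes.
\begin{quote}
\textbf{Question:} Let $L^\ast(n,Q)$ be the infimum of the distortions of exact correlated samplers for binary models of length $n$ that make $Q$ queries. How does $L^\ast(n,Q)$ depend on $n$ and $Q$? In particular, is it bounded for some $Q = \mathrm{poly}(n)$?
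\end{quote}

\section{Query Complexity of Correlated Sampling}\label{sec:main}

This section states the two bounds and explains the ideas behind them. Complete proofs are in Appendix~\ref{app:main}. We start with the upper bound, which is the easier of the two.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $w \geq 2$ and $J = \lceil \log_2 n \rceil$. There is an exact correlated sampler for models of length $n$ that makes $C n^2 \log|\cV| \cdot e^{wJ}$ queries and has distortion
\[
    50 \exp\left( \frac{2\pi^2 (J+1)}{w^2} \right).
\]
\end{theorem}

\begin{example}[Polynomial Budget]
For constant $w$, the sampler makes polynomially many queries and has distortion $O(n^{O(1/w^2)})$. The exponent $1/2$ in Example~\ref{ex:token} can therefore be replaced by any positive constant.
\end{example}

\begin{example}[Bounded Distortion]
For $w = 2 + \sqrt{J}$, the distortion is a universal constant and the number of queries is $\log|\cV| \cdot \exp(O(\log^{3/2} n))$.
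\end{example}

\begin{proof}[Proof sketch]
We build a random weighted list of strings whose expectation is $\nu$. A list for a block is formed by making a list for its first half and extending each item by a list for the second half. We then resample with a Poisson process so that about $e^w$ items remain. Weights fade to zero smoothly over a window of width $w$ on the logarithmic scale, so resampling multiplies the Fisher information about the model by only $1 + 4\pi^2/w^2$. Each level of the recursion costs this factor in sensitivity and a factor $e^w$ in queries. A race among the final items produces the output.
\end{proof}

The next theorem shows that no sampler does substantially better. It uses the KL divergence, and so it also rules out guarantees stated in Hellinger distance or total variation.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $n \geq 4$ and $Q \geq 1$. For every correlated sampler for binary models of length $n$ that makes $Q$ queries and has bias $1/10$, there are models $\nu,\mu$ with
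\[
    \dkl{\nu}{\mu} \leq C \exp\left( -c \, \frac{\log^3 n}{\log^2(nQ)} \right)
    \qquad \text{and} \qquad
    \pp\left( X(\nu) \neq X(\mu) \right) \geq \frac12 .
\]
\end{theorem}

The proof reduces the problem to an inequality about densities. Let $Z_1,\dots,Z_\ell$ be finite measure spaces, and give $\prod_{t \leq \ell} (Z_t \times [0,1])$ the product measure, with Lebesgue measure on $[0,1]$. We write its points as $(z_t,y_t)_{t \leq \ell}$, and gradients are taken in $y$ only. A function $f \geq 0$ on this space is \emph{admissible} if it is bounded and measurable, is Lipschitz in $y$ uniformly in $z$, and vanishes whenever some $y_t = 0$. Let $f_t$ be the integral of $f$ over the coordinates after the $t$-th, and define
\[
    U_t = -\log f_t, \qquad R(f) = \frac1\ell \sum_{t=1}^{\ell} U_t - \min_{1 \leq t \leq \ell} U_t .
\]
These are finite almost everywhere on $\{f > 0\}$. At each point, $R(f)$ is the logarithm of the ratio between the highest marginal and the geometric mean of the marginals.

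Every admissible probability density has Fisher information $\Omega(\ell)$, and a product of identical smooth bumps attains this order. For such a product, however, $U_t$ is a random walk and $R(f)$ is typically $\Omega(\sqrt{\ell})$. Keeping $R(f)$ small forces a much larger Fisher information.

\begin{theorem}[Isoperimetric Inequality]\label{thm:iso}
Let $\ell \geq 4$ be a power of $4$, let $f$ be an admissible probability density, and let $\ee$ denote expectation under $f$. If $k \geq \max(\ee R(f), \log \ell)$, then
\[
    \ee \norm{\nabla \log f}^2 \geq \ell \cdot \exp\left( c \, \frac{\log^3 \ell}{k^2} \right).
\]
\end{theorem}

\begin{proof}[Proof sketch of Theorems~\ref{thm:lower} and~\ref{thm:iso}]
We give each prefix an independent random parameter and fix the seed. Smoothing the joint law of the output and the parameters gives a density $f$, in which $y_t$ is the parameter used for the $t$-th output token. If the sampler is stable, $f$ has small Fisher information. Moreover, the sampler decides to explore the extensions of a prefix before seeing any of their parameters, and it explores few prefixes. This gives $\ee R(f) = O(\log(nQ))$, so Theorem~\ref{thm:lower} follows from Theorem~\ref{thm:iso}.

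For Theorem~\ref{thm:iso}, we bound $\ee \norm{\nabla \log f}^{3/2}$ from below by a multiple of $\ee e^{-\eta R(f)}$, by induction on $\ell$. Split the coordinates into four blocks. If the minima of $U_t$ in the first and third blocks typically differ by more than $r$, the increase in $R(f)$ improves the bound by a factor $1 + \Omega(\eta r)$. Otherwise we reweight $f$ by a function of this difference, which shrinks the gradient in the second block. The reweighted density still obeys the induction hypothesis, so the original one must have had slack $1 + \Omega(1/r^2)$. Either way we gain $1 + \Omega(\eta^{2/3})$ at each of the $\log_4 \ell$ scales. Maximizing $c\eta^{2/3} \log \ell - \eta k$ gives the exponent.
\end{proof}

Together, the two bounds answer the question of Section~\ref{sec:setup}.

\begin{corollary}\label{cor:tradeoff}
For $n \geq 4$ and $Q \geq n^C$,
\[
    c \exp\left( c \, \frac{\log^3 n}{\log^2 Q} \right) \leq L^\ast(n,Q) \leq C \exp\left( C \, \frac{\log^3 n}{\log^2 Q} \right).
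\]
In particular, for every sufficiently large constant $L$, the number of queries needed for distortion $L$ is $\exp(\Theta(\log^{3/2} n))$.
\end{corollary}

\begin{proof}
Take $w = (\log Q)/(2J)$ in Theorem~\ref{thm:upper}, and use $H^2 \leq D_{KL}$ in Theorem~\ref{thm:lower}.
\end{proof}

\section{Drafter-Invariant Speculative Decoding}\label{sec:decoding}

We now turn to speculative decoding. As in \citet{yin2024} and \citet{pankratov2025}, the draft model is free and we count calls to the target.

\begin{definition}\label{def:decoder}
A \emph{decoder with budget $B$} receives a seed and a complete description of a draft model $\mu$. In each round it queries the target $\nu$ at up to $B$ strings simultaneously. After each round, the set of strings queried so far must be closed under taking prefixes. After at most $n$ rounds, the decoder outputs a string in $\cV^n$ all of whose proper prefixes have been queried. It is \emph{lossless} if the output has law $\nu$ for all $\nu,\mu$. It is \emph{drafter-invariant} if, for every seed and every $\nu$, the output is the same for all $\mu$.
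\end{definition}

The limit of $n$ rounds says that the decoder is never slower than ordinary decoding. It holds for every scheme that emits at least one token per round. The definition allows arbitrary draft trees, reuse of earlier queries, and postponing decisions about any token until the end.

Call $(\nu,\mu)$ \emph{$\delta$-close} if $\dkl{\nu(\cdot|v)}{\mu(\cdot|v)} \leq \delta$ for every $v$, and suppose that $n, B \geq 1/\delta$. The drafter-invariant decoder of \citet{daliri2025} runs the sampler of Example~\ref{ex:token} on both models. It takes $O(n\sqrt{\delta})$ rounds on $\delta$-close pairs. Without invariance one can do quadratically better in $\delta$, as the following consequence of \citet{sun2025} shows.

\begin{proposition}\label{prop:block}
If $\delta \leq 1/8$ and $n, B \geq 1/\delta$, there is a lossless decoder with budget $B$ that takes at most $Cn\delta$ rounds in expectation on every $\delta$-close pair.
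\end{proposition}

No drafter-invariant decoder with a polynomial budget attains this rate.

\begin{theorem}\label{thm:decoding}
There is a universal constant $c > 0$ with the following property. Suppose that $\delta \leq c$, that $n, B \geq 1/\delta$, and that $\log^2 B \leq c \log^3(1/\delta)/\log\log(1/\delta)$. For every lossless drafter-invariant decoder with budget $B$, there is a $\delta$-close pair of binary models on which the expected number of rounds is at least
\[
    n\delta \cdot \exp\left( c \, \frac{\log^3(1/\delta)}{\log^2 B} \right).
\]
\end{theorem}

For $B = \delta^{-a}$ with fixed $a \geq 1$ and small $\delta$, the bound is $n\delta^{1 - c/a^2}$. The decoder may depend on $n$, $B$ and $\delta$. Theorem~\ref{thm:decoding} does not follow directly from Theorem~\ref{thm:lower}, because a decoder succeeds as soon as one of its many candidates is right. The proof, in Appendix~\ref{app:decoding}, uses the fact that our argument applies even when the probability of agreement is polynomially small in $B$.

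Several quantitative questions remain. We have not identified the constants in the exponent of Corollary~\ref{cor:tradeoff}. Theorem~\ref{thm:upper} is linear in the Hellinger distance, and we do not prove a bound linear in total variation at the same cost. Finally, Theorem~\ref{thm:upper} counts queries rather than rounds, so it does not by itself show that Theorem~\ref{thm:decoding} is tight.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Correlated Sampling}
The classical constructions are due to \citet{broder1997}, \citet{kleinberg2002} and \citet{holenstein2007}, and \citet{bavarian2020} prove that their probability of disagreement is optimal in the worst case. The closest work on efficiency is that of \citet{bun2023}, who consider distributions given by circuits. They obtain efficient approximate correlated sampling if one-way functions do not exist, and they give cryptographic obstructions to efficient replicability. In our setting all conditional probabilities are available and the lower bound is unconditional. \citet{anari2024} apply correlated sampling to single coordinates to obtain parallel samplers from a stronger counting oracle.

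\paragraph{Speculative Decoding}
\citet{yin2024} show that the standard scheme is optimal among rules that accept one token at a time. Block verification \citep{sun2025} improves on it, and \citet{thomas2026} study its optimality and extend it to several drafts. \citet{kobus2025}, \citet{pankratov2025} and \citet{pan2026} bound the number of tokens per round in terms of the budget and entropy or divergence rates. Drafter invariance was introduced by \citet{daliri2025}, and \citet{rowan2025} study versions of it with several drafts. We know of no earlier bound showing that invariance costs more than a constant factor for all decoders.

\paragraph{Sources of the Techniques}
The gain from coupling many coordinates jointly, measured in Hellinger distance, is central to \citet{raz2008} and \citet{barak2008}. Its relation to surface area and the use of a $\sin^2$ density appear in \citet{kindler2008} and \citet{alon2009}, and \citet{hopkins2024} relate surface area to replicability. Our lists combine Poisson representations \citep{maddison2014,li2018} with weight-dependent splitting and pruning \citep{grassberger1997}, arranged recursively as in \citet{lindsten2017}. In the lower bound, charging the difference between two block minima to the growth of the overall minimum follows an argument of \citet{dekking1991} for branching random walks. A similar balance over logarithmically many scales gives the exponent $3/2$ in history-independent list labeling \citep{bender2022}, although we use no result from that work.

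\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Upper Bound}

We may assume that $n = 2^J$. Indeed, appending independent uniform tokens at most doubles the length and preserves Hellinger distances. Define
\[
    \phi(u) = \frac2w \sin^2\left( \frac{\pi u}{w} \right) \one[0 \leq u \leq w],
    \qquad g(\tau) = \frac{\phi(\log \tau)}{\tau},
    \qquad \Gamma = 1 + \frac{4\pi^2}{w^2}.
\]
The function $g$ is continuously differentiable on $(0,\infty)$, is at most $1$, and is positive exactly on $(1,e^w)$. Substituting $u = \log\tau$ gives
\begin{equation}\label{eq:window}
    \int g(\tau) \, d\tau = 1, \qquad
    \int \tau g'(\tau) \, d\tau = -1, \qquad
    \int_1^{e^w} \frac{\tau^2 g'(\tau)^2}{g(\tau)} \, d\tau = \int_0^w \frac{(\phi' - \phi)^2}{\phi} \, du = \Gamma .
\end{equation}

A \emph{list} is a countable family of items $(x_i,W_i)$, each consisting of a string and a nonnegative weight. To \emph{refresh} a list, take for each item $(x,W)$ an independent Poisson process $T_1 < T_2 < \cdots$ of rate one, and replace the item by the items $(x, g(T_k/W))$, $k \geq 1$. The new weights are zero if $W = 0$. Each of them is a continuously differentiable function of $W \geq 0$.

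For $|v| + 2^j \leq n$, we define a list $\List_j(v)$ of strings of length $2^j$:
\begin{itemize}
    \item $\List_0(v)$ is obtained by refreshing the list $(a,\nu(a|v))_{a \in \cV}$.
    \item For $\List_{j+1}(v)$, first form $\List_j(v)$. For each of its items $(x_i,W_i)$, independently form $\List_j(vx_i)$, with items $(x_{ik},W_{ik})$. Then refresh the \emph{merged list} $(x_ix_{ik}, W_iW_{ik})_{i,k}$.
\end{itemize}
We formally retain items of weight zero. The index set, the strings and the Poisson processes then do not depend on $\nu$, and we put them in the seed. Only the weights depend on $\nu$. To compute them, we never need to extend an item of weight zero.

\begin{lemma}\label{lem:lists}
The items $(x_i,W_i)$ of $\List_j(v)$ have the following properties.
\begin{enumerate}[(i)]
    \item $\ee \sum_i W_i \one[x_i = x] = \nu(x|v)$ for every string $x$ of length $2^j$.
    \item The expected number of positive weights is $e^w - 1$, and computing them takes at most $e^{wj}$ queries in expectation.
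    \item With $\sigma_j = 2^{j+1} - 1$, we have $\ee \exp(\lambda \sum_i W_i) \leq \exp(\lambda/(1 - \sigma_j\lambda))$ for $0 \leq \lambda < 1/\sigma_j$.
    \item Suppose that the next-token probabilities are positive and depend smoothly on $s \in (0,1)$, and let a dot denote the derivative in $s$. Then, with $0/0 = 0$,
    \[
        \ee \sum_i \dot W_i = 0, \qquad
        \ee \sum_i \frac{\dot W_i^2}{W_i} = \Gamma^{j+1} I_j(v),
        \qquad \text{where } I_j(v) = \sum_{|x| = 2^j} \frac{\dot\nu(x|v)^2}{\nu(x|v)} .
    \]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$ and Campbell's formula $\ee \sum_k F(T_k/W) = W \int F(\tau) \, d\tau$.

Refreshing an item of weight $W$ gives expected total weight $W$ and, on average, $W(e^w - 1)$ items of positive weight. This proves (i) and the first part of (ii). The largest expected query cost $q_j$ satisfies $q_0 = 1$ and $q_{j+1} \leq q_j + (e^w - 1)q_j$, which proves the second part.

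For (iii), write $\chi_\sigma(\lambda) = \lambda/(1 - \sigma\lambda)$, so that $\chi_\sigma \circ \chi_{\sigma'} = \chi_{\sigma + \sigma'}$. Refreshing a list of total weight $Z$ gives a total weight whose moment generating function is
\[
    \exp\left( Z \int (e^{\lambda g(\tau)} - 1) \, d\tau \right) \leq \exp\left( Z(e^\lambda - 1) \right) \leq \exp\left( Z\chi_1(\lambda) \right).
\]
This covers $j = 0$. Given the first-half list, the moment generating function of the merged weight is at most $\exp(\sum_i \chi_{\sigma_j}(\lambda W_i)) \leq \exp(\chi_{\sigma_j}(\lambda) \sum_i W_i)$, because $W_i \leq 1$. Averaging over the first-half list and composing the three bounds gives (iii) with $\sigma_{j+1} = 2\sigma_j + 1$.

For (iv), note that weights are nonnegative, so $\dot W = 0$ whenever $W = 0$. Refreshing an item with $W > 0$ gives weights with derivatives $-(\dot W/W) \tau_k g'(\tau_k)$, where $\tau_k = T_k/W$. By \eqref{eq:window}, refreshing preserves $\ee \sum \dot W$ and multiplies $\ee \sum \dot W^2/W$ by $\Gamma$. This covers $j = 0$. For the merged list, the first sum has mean zero by the product rule. The second sum is
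\[
    \sum_{i,k} \left( \frac{\dot W_i^2}{W_i} W_{ik} + 2\dot W_i \dot W_{ik} + W_i \frac{\dot W_{ik}^2}{W_{ik}} \right).
\]
The middle term is absolutely integrable by Cauchy--Schwarz and has mean zero given the first-half list. By (i) and the induction hypothesis, the expectation is
\[
    \Gamma^{j+1} \Big( I_j(v) + \sum_x \nu(x|v) I_j(vx) \Big) = \Gamma^{j+1} I_{j+1}(v),
\]
where we used the chain rule for Fisher information. Refreshing supplies the last factor $\Gamma$.
\end{proof}

\begin{lemma}\label{lem:listdistance}
Let $L = \Gamma^{(J+1)/2}$. For all models $\nu,\mu$, the weights of $\List_J(\emptyset)$ satisfy
\[
    \ee \sum_i |W_i(\nu) - W_i(\mu)| \leq 4L \cdot H(\nu,\mu).
\]
\end{lemma}

\begin{proof}
Each weight is continuous in the next-token probabilities, so by Fatou's lemma we may assume that these are positive. Consider the mixtures $\nu_s = s\nu + (1-s)\mu$ on $\cV^n$. Their Fisher information is
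\[
    \sum_x \frac{(\nu(x) - \mu(x))^2}{\nu_s(x)} \leq \frac{2H(\nu,\mu)^2}{\min(s,1-s)} .
\]
Cauchy--Schwarz and parts (i) and (iv) of Lemma~\ref{lem:lists} give
\[
    \ee \sum_i |\dot W_i| \leq L \cdot H(\nu,\mu) \sqrt{\frac{2}{\min(s,1-s)}} .
\]
Integrating over $s \in (0,1)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $H = H(\nu,\mu)$, and set $\zeta = |\cV|^{-n}$ and $K = \lceil 12n^2 \log|\cV| \rceil$. A \emph{trial} pools $K$ independent copies of $\List_J(\emptyset)$, of total weight $Z$, adds a dummy item of weight $(2K - Z)_+$, and runs a race. The \emph{fast procedure} repeats independent trials until an item other than the dummy wins, and returns its string. Let $\widehat\nu$ be the law of this string.

We first check its accuracy. Lemma~\ref{lem:lists}(iii) with $\lambda = 1/(8n)$ gives $\ee e^{\lambda Z} \leq e^{4\lambda K/3}$. Hence
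\[
    \frac{\ee (Z - 2K)_+}{K} \leq \frac{\ee e^{\lambda(Z - 2K)}}{\lambda K} \leq \frac{8n}{K} e^{-K/(12n)} \leq \zeta .
\]
A trial therefore succeeds with probability $\ee \min(Z,2K)/(2K) \geq (1 - \zeta)/2 \geq 1/4$. The total weight in each race is at least $2K$, so by Lemma~\ref{lem:lists}(i) a trial returns $x$ with probability at most $\nu(x)/2$. It follows that $(1 - \zeta)\widehat\nu \leq \nu$ pointwise. The expected number of trials is at most $4$, so the expected number of queries is at most $4Ke^{wJ}$.

Next, run one trial on both $\nu$ and $\mu$. Let $D$ be the $\ell_1$ distance between the weights of the pooled items. The dummy weights differ by at most $D$. By \eqref{eq:race} and Lemma~\ref{lem:listdistance}, the winners differ with probability at most $\ee[2D/(2K)] \leq 4LH$. Each trial is independent of whether the procedure for $\nu$ reaches it, so the two fast procedures disagree with probability at most $16LH$. In particular, $\norm{\widehat\nu - \widehat\mu}_1 \leq 32LH$.

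Finally, we remove the bias. Using a coin from the seed, run the fast procedure with probability $1 - \zeta$. Otherwise query all prefixes, of which there are fewer than $1/\zeta$, and run a race on the distribution $(\nu - (1 - \zeta)\widehat\nu)/\zeta$. The resulting sampler is exact and makes at most $4Ke^{wJ} + 1$ queries. By \eqref{eq:race}, the second branch adds at most $\norm{\nu - \mu}_1 + \norm{\widehat\nu - \widehat\mu}_1 \leq 34LH$ to the probability of disagreement. The distortion is thus at most $50L$, and $L \leq \exp(2\pi^2(J+1)/w^2)$.
\end{proof}

\subsection{The Isoperimetric Inequality}

Throughout this subsection $p = 3/2$. We need $p < 2$ so that unequal gradients in different blocks are costly, and $p > 1$ for uniform convexity and Doob's inequality. We use the standard fact that the gradients of two Lipschitz functions agree almost everywhere on the set where the functions agree. In particular, $\nabla f = 0$ almost everywhere on $\{f = 0\}$.

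\begin{lemma}\label{lem:induction}
There are universal constants $\rho_0 \in (0,1)$ and $C_1 > 0$ such that the following holds for $0 < \rho \leq \rho_0$ and $\eta = C_1\rho^{3/2}$. Every admissible function $f$ of length $4^j$ satisfies
\begin{equation}\label{eq:induction}
    \int f \norm{\nabla \log f}^p \geq \big( 2^p(1 + \rho) \big)^j \int f e^{-\eta R(f)},
\end{equation}
where both integrals are over $\{f > 0\}$.
\end{lemma}

\begin{proof}
If $j = 0$, then $R(f) = 0$. For fixed $z_1$, the boundary condition and H\"older's inequality give
\[
    \int_0^1 f \leq \int_0^1 |f'| \leq \left( \int_0^1 f \, |(\log f)'|^p \right)^{1/p} \left( \int_0^1 f \right)^{1 - 1/p}.
\]
Rearranging and integrating over $z_1$ proves \eqref{eq:induction}.

Now assume \eqref{eq:induction} for length $\ell = 4^j$, and put $b = (2^p(1 + \rho))^j$. Let $f$ have length $4\ell$. Both sides of \eqref{eq:induction} are homogeneous in $f$, so we may assume that $f$ is a probability density. Let $\ee$ denote expectation under $f$, and let $\cF_t$ be generated by the first $t$ coordinates. We use the parameters
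\begin{equation}\label{eq:parameters}
    r = \frac{c_1}{\sqrt\rho}, \qquad \eta = \frac{32\rho}{r}, \qquad \kappa = 16\rho,
\end{equation}
so that $C_1 = 32/c_1$. The constant $c_1 \leq 1$ is chosen at the end, and no constant $C$ below depends on $c_1$, $\rho$ or $j$. We take $\rho_0$ small enough that $\kappa \leq 1/2$ and $\kappa r \leq 1/2$.

\paragraph{Step 1: Four blocks.}
Split the coordinates into consecutive blocks $I_1,\dots,I_4$ of length $\ell$, and let $\nabla_i$ be the gradient in the variables $y_t$, $t \in I_i$. Define
\[
    Y_i = \norm{\nabla_i \log f}^p, \qquad u_i = \min_{t \in I_i} U_t, \qquad
    R_i = \frac1\ell \sum_{t \in I_i} U_t - u_i, \qquad V_i = be^{-\eta R_i}.
\]
Differentiating under the integral gives
\begin{equation}\label{eq:score}
    \nabla_i \log f_t = \ee[\nabla_i \log f \mid \cF_t] \qquad \text{for } t \geq i\ell .
\end{equation}
If the coordinates before $I_i$ are fixed, then $f_{i\ell}$ is an admissible function of length $\ell$, with marginals $(f_t)_{t \in I_i}$. Jensen's inequality and the induction hypothesis therefore give
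\begin{equation}\label{eq:slice}
    \ee[Y_i \mid \cF_{(i-1)\ell}] \geq \ee\left[ \norm{\nabla_i \log f_{i\ell}}^p \,\middle|\, \cF_{(i-1)\ell} \right] \geq \ee[V_i \mid \cF_{(i-1)\ell}].
\end{equation}
Let $\bar Y$ and $\bar V$ be the arithmetic means of the $Y_i$ and of the $V_i$, and set
\[
    S = \Big( \frac14 \sum_i Y_i^{4/3} \Big)^{3/4}, \qquad
    V = \Big( \prod_i V_i \Big)^{1/4}, \qquad
    \Delta = \frac14 \sum_i u_i - \min_i u_i .
\]
Then $\norm{\nabla \log f}^p = 2^pS$ and $R(f) = \frac14 \sum_i R_i + \Delta$, so $be^{-\eta R(f)} = Ve^{-\eta\Delta}$. The inequalities between power means and \eqref{eq:slice} give
\begin{equation}\label{eq:chain}
    \ee S \geq \ee \bar Y \geq \ee \bar V \geq \ee V \geq \ee[Ve^{-\eta\Delta}] =: M > 0 .
\end{equation}
We must show that $\ee S \geq (1 + \rho)M$. Suppose that this fails. Then every gap in \eqref{eq:chain} is at most $\rho M$, and for each $i$,
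\begin{equation}\label{eq:smallgap}
    0 \leq \ee[Y_i - V_i] \leq 4\rho M, \qquad \ee V_i \leq \ee Y_i \leq 8M .
\end{equation}

\paragraph{Step 2: The blocks are balanced.}
We have the pointwise inequalities
\[
    \sum_i (Y_i - \bar Y)^2 \leq C\bar Y(S - \bar Y), \qquad
    \sum_i (V_i - \bar V)^2 \leq C\bar V(\bar V - V).
\]
To check them, scale so that the arithmetic mean is $1$, in which case all four numbers lie in $[0,4]$. Strong convexity of $x^{4/3}$ and of $-\log x$ on this range gives $S^{4/3} - 1 \geq c\sum_i (Y_i - 1)^2$ and $-\log V \geq c\sum_i (V_i - 1)^2$. The claims follow because both sums are bounded. By Cauchy--Schwarz and \eqref{eq:chain}, we obtain
\[
    \ee|Y_2 - Y_4| + \ee|V_2 - V_4| + \ee|V - V_4| \leq C\sqrt\rho \, M .
\]
Now let $h$ be $\cF_{3\ell}$-measurable with $|h| \leq 1$. By \eqref{eq:slice}, the conditional expectation $\ee[Y_4 - V_4 \mid \cF_{3\ell}]$ is nonnegative, so $|\ee[h(Y_4 - V_4)]| \leq 4\rho M$ by \eqref{eq:smallgap}. Consequently,
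\begin{equation}\label{eq:balance}
    |\ee[h(Y_2 - V_2)]| \leq C\sqrt\rho \, M, \qquad |\ee[h(Y_2 - V)]| \leq C\sqrt\rho \, M .
\end{equation}

\paragraph{Step 3: The gradient in the second block hardly changes later.}
Write $G = \nabla_2 \log f$ and $G_t = \nabla_2 \log f_t$ for $2\ell \leq t \leq 4\ell$. By \eqref{eq:score}, $(G_t)$ is a martingale with final value $G$. The Hessian of $\norm{x}^p$ is at least $p(p-1)\norm{x}^{p-2}$ times the identity for $x \neq 0$. Hence
\[
    \norm{x'}^p \geq \norm{x}^p + p\norm{x}^{p-2} \langle x, x' - x \rangle + c \norm{x' - x}^2 (\norm{x} + \norm{x'})^{p-2},
\]
where undefined terms are read as zero. Take $x = G_{2\ell}$ and $x' = G$. The linear term has mean zero, and $\ee\norm{G}^p - \ee\norm{G_{2\ell}}^p \leq 4\rho M$ by \eqref{eq:slice} and \eqref{eq:smallgap}. With $N = \norm{G} + \norm{G_{2\ell}}$, H\"older's inequality gives
\[
    \ee\norm{G - G_{2\ell}}^p \leq \left( \ee\left[ \norm{G - G_{2\ell}}^2 N^{p-2} \right] \right)^{p/2} \left( \ee N^p \right)^{1 - p/2} \leq C\rho^{3/4}M .
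\]
Let $D = \max_{t \geq 2\ell} \norm{G - G_t}$. Since $D \leq 2\max_{t \geq 2\ell} \norm{G_t - G_{2\ell}}$, Doob's $L^p$ inequality yields
\begin{equation}\label{eq:doob}
    \ee D^p \leq C\rho^{3/4}M .
\end{equation}

\paragraph{Step 4: The first and third minima are close.}
Let $\cE = \{|u_3 - u_1| < r\}$, which belongs to $\cF_{3\ell}$. Outside $\cE$ we have $\Delta \geq r/4$, and so $1 - e^{-\eta\Delta} \geq 1 - e^{-8\rho} \geq 4\rho$. The last gap in \eqref{eq:chain} is at most $\rho M$, which gives $\ee[V\one_{\cE^c}] \leq M/4$. Using $\ee V \geq M$ and \eqref{eq:balance} with $h = \one_\cE$, we get
\begin{equation}\label{eq:close}
    \ee[Y_2\one_\cE] \geq \left( \frac34 - C\sqrt\rho \right) M .
\end{equation}

\paragraph{Step 5: Reweighting.}
Let $\Phi$ be $u_3 - u_1$ clipped to $[-r,r]$, and put
\[
    a = 1 + \kappa\Phi \in [1/2,3/2], \qquad \widetilde f = af .
\]
Fix the coordinates in $I_1$, with $f_\ell > 0$. Then $u_1$ is a finite constant, and $\Phi$ is a Lipschitz function of $\max_{t \in I_3} f_t \in [0,\infty)$, equal to $r$ near zero. Thus $\widetilde f$ is admissible in the remaining coordinates, and the argument for \eqref{eq:slice} applies to its second block.

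For $t \in I_2$ we have $\widetilde f_t = f_t \, \ee[a \mid \cF_t]$. Passing from $f$ to $\widetilde f$ therefore increases $R_2$ by at most $\log\frac{1 + \kappa r}{1 - \kappa r} \leq 3\kappa r$. Integrating over the first block and using \eqref{eq:parameters} and \eqref{eq:smallgap}, we obtain
\begin{equation}\label{eq:reweightlower}
    \int \widetilde f \, \big\lVert \nabla_2 \log \widetilde f \big\rVert^p \geq e^{-3\eta\kappa r} \, \ee[aV_2] \geq \ee[aV_2] - C\kappa\rho M .
\end{equation}

We now bound the same integral from above. The variable $u_1$ does not depend on the second block. If $\tau \in I_3$ is the first index attaining $u_3$, then $\nabla_2\Phi = -\one_\cE G_\tau$ almost everywhere on $\{f > 0\}$. Hence $\nabla_2 \log \widetilde f = G$ outside $\cE$, while on $\cE$,
\[
    \nabla_2 \log \widetilde f = \left( 1 - \frac\kappa a \right) G + \frac\kappa a (G - G_\tau).
\]
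Since $\kappa/a \leq 1$, convexity of $\norm{\cdot}^p$ gives
\begin{equation}\label{eq:reweightupper}
    \int \widetilde f \, \big\lVert \nabla_2 \log \widetilde f \big\rVert^p \leq \ee[aY_2] - \kappa \, \ee[Y_2\one_\cE] + \kappa \, \ee D^p .
\end{equation}
Comparing \eqref{eq:reweightlower} with \eqref{eq:reweightupper} and dividing by $\kappa$, we find that
\[
    \ee[Y_2\one_\cE] \leq \frac{\ee[Y_2 - V_2]}{\kappa} + \ee[\Phi(Y_2 - V_2)] + \ee D^p + C\rho M .
\]
Apply \eqref{eq:close} on the left. On the right, apply \eqref{eq:smallgap}, then \eqref{eq:balance} with $h = \Phi/r$, and then \eqref{eq:doob}. After dividing by $M$, this gives
\[
    \frac34 \leq \frac14 + Cr\sqrt\rho + C\sqrt\rho = \frac14 + Cc_1 + C\sqrt\rho .
\]
This is false when $c_1$ and $\rho_0$ are sufficiently small universal constants, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
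Write $\ell = 4^j$, so that $j \leq k$. Lemma~\ref{lem:induction} and Jensen's inequality give
\[
    \left( \ee\norm{\nabla \log f}^2 \right)^{p/2} \geq \ee\norm{\nabla \log f}^p \geq \ell^{p/2} \exp\left( \frac{\rho j}{2} - C_1\rho^{3/2}k \right).
\]
Choose $\sqrt\rho = c_2 j/k$ with $c_2 = \min(\sqrt{\rho_0}, 1/(4C_1))$. The exponent is then at least $\rho j/4 = c_2^2 j^3/(4k^2)$.
\end{proof}

\subsection{Lower Bound}\label{app:lower}

We first define the hard models. Let $\bbT = \mathbb{R}/\mathbb{Z}$, with its usual distance and uniform measure, and let $0 < \gamma \leq 1/8$. Define $\psi : \bbT \to [\gamma, \pi/2 - \gamma]$ to be $\gamma$ within distance $1/8$ of $0$, to be $\pi/2 - \gamma$ within distance $1/8$ of $1/2$, and to be linear on the two remaining arcs. It is $2\pi$-Lipschitz. Given parameters $\theta_v \in \bbT$, one for each binary string of length less than $n$, set
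\[
    \nu_\theta(0|v) = \sin^2\psi(\theta_v), \qquad \nu_\theta(1|v) = \cos^2\psi(\theta_v).
\]
A string $x$ is \emph{safe} for $\theta$ if, for every $t$, the distance from $\theta_{x_{<t}}$ to $x_t/2$ exceeds $1/8$. Under $\nu_\theta$, each position violates this condition with probability at most $\sin^2\gamma \leq \gamma^2$.

\begin{lemma}\label{lem:kl}
If $\theta_v$ and $\theta_v'$ are within distance $\gamma$, then $\dkl{\nu_\theta(\cdot|v)}{\nu_{\theta'}(\cdot|v)} \leq 6000\gamma^2$.
\end{lemma}

\begin{proof}
Let $\beta = \psi(\theta_v)$, $\beta' = \psi(\theta_v')$ and $d = 2\pi\gamma$. Then
\[
    |\sin^2\beta - \sin^2\beta'| = |\sin(\beta - \beta') \sin(\beta + \beta')| \leq d(\sin 2\beta' + d),
\]
and $\sin 2\beta' \geq 4\gamma/\pi$. The KL divergence is at most the $\chi^2$ divergence, which equals
\[
    \frac{4(\sin^2\beta - \sin^2\beta')^2}{\sin^2 2\beta'} \leq 4d^2 \left( 1 + \frac{\pi^2}{2} \right)^2 \leq 6000\gamma^2 . \qedhere
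\]
\end{proof}

The next proposition is the main step for both Theorem~\ref{thm:lower} and Theorem~\ref{thm:decoding}. Let $\ell$ be a power of $4$ with $4 \leq \ell \leq n$. Consider a deterministic algorithm that adaptively reads coordinates of $\theta$ and outputs a string in $\{0,1\}^\ell$ or a failure symbol. It \emph{visits} $v$ if it reads some $\theta_u$ with $v \preceq u$, or if $v$ is a prefix of its output. Let $A_x$ be the set of $\theta$ for which the output is $x$ and $x$ is safe.

For an integer $m \geq 1$ and $\epsilon > 0$, let $\xi$ have independent coordinates, each a sum of $m$ independent uniform variables on $[-\epsilon,\epsilon]$. Put $(Th)(\theta) = \ee h(\theta + \xi)$, and define the \emph{stability} of the algorithm to be
\[
    \alpha = \sum_{x \in \{0,1\}^\ell} \int (T\one_{A_x})^2 \, d\theta .
\]
If $\theta$ is uniform and $\xi'$ is an independent copy of $\xi$, then $\alpha$ is the probability that $\theta + \xi$ and $\theta + \xi'$ lie in the same set $A_x$.

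\begin{proposition}\label{prop:noise}
Suppose that $m\epsilon \leq 1/8$ and $\alpha \geq e^{-m}$. Suppose also that, for uniform $\theta$, the expected number of visited strings of length at most $\ell$ is at most $N$, where $N \geq 1$. Then
\[
    \ell\epsilon^2 \leq 12e \cdot \exp\left( -c \, \frac{\log^3\ell}{(m + \log(\ell N))^2} \right).
\]
\end{proposition}

\begin{proof}
Let $h_x = T\one_{A_x}$. We regard $f = h_x(\theta)^2/\alpha$ as a probability density on pairs $(x,\theta)$, with respect to counting measure times uniform measure. We reparametrize these pairs as follows. Let $y_t = \theta_{x_{<t}} - x_t/2 \bmod 1$. Let $z_t$ consist of the bit $x_t$ and all parameters in the subtree rooted at the sibling of $x_{\leq t}$. Also include in $z_\ell$ any parameters in the subtree rooted at $x$. Subtrees of equal depth are isomorphic, so this identifies the space, preserving measure, with a product $\prod_t (Z_t \times [0,1])$. For $t < \ell$, the first $t$ coordinates specify exactly the prefix $v = x_{\leq t}$ and the parameters outside the subtree rooted at $v$.

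The function $h_x$ is bounded and is $1/(2\epsilon)$-Lipschitz in each of its finitely many coordinates. It vanishes when $y_t = 0$, because the noise moves each coordinate by at most $1/8$. Thus $f$ is admissible.

\emph{The marginals.} Let $E_v$ be the set of $\theta$ for which $v$ is visited. Until the algorithm visits $v$, its run does not depend on the parameters in the subtree rooted at $v$. Hence neither $\one_{E_v}$ nor $e_v = T\one_{E_v}$ depends on these parameters. The sets $A_x$ with $v \preceq x$ are disjoint subsets of $E_v$, so
\[
    \sum_{x : v \preceq x} h_x^2 \leq \Big( \sum_{x : v \preceq x} h_x \Big)^2 \leq e_v^2 \leq 1 .
\]
It follows that $f_t \leq e_{x_{\leq t}}^2/\alpha$ for all $t \leq \ell$. In particular, $U_t \geq \log\alpha$. By Jensen's inequality,
\[
    \ee U_t \leq 2\log \ee f_t^{-1/2} = 2\log \int f_t^{1/2} \leq 2\log \frac{\sum_{|v| = t} \int e_v \, d\theta}{\sqrt\alpha} \leq 2\log N + \log\frac1\alpha .
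\]
Therefore $\ee R(f) \leq 2\log N + 2m$.

\emph{The Fisher information.} For an integer frequency vector $k$, let $\sigma(k) = \sum_x |\widehat{\one_{A_x}}(k)|^2$ and $s(k) = (2\pi\epsilon)^2 \norm{k}^2/3$, and let $\lambda(k)$ be the square of the Fourier multiplier of $T$. Parseval's identity gives $\sum_k \sigma(k) \leq 1$ and $\sum_k \lambda(k)\sigma(k) = \alpha$.

We use the inequality $(\sin u/u)^2 \leq (1 + u^2/3)^{-1}$. For $|u| < \pi$ it follows from the Laurent series of $1/\sin^2 u$, whose coefficients are nonnegative, and for $|u| \geq \pi$ it follows from $\sin^2 u \leq 1$. It implies that
\[
    \lambda(k) \leq \prod_v \left( 1 + \frac{(2\pi\epsilon k_v)^2}{3} \right)^{-m} \leq (1 + s(k))^{-m}.
\]
By H\"older's inequality and the assumption $\alpha \geq e^{-m}$,
\[
    \sum_k s(k)\lambda(k)\sigma(k) \leq \sum_k \lambda(k)^{1 - 1/m}\sigma(k) \leq \alpha^{1 - 1/m} \leq e\alpha .
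\]
The gradient in $y$ consists of some of the coordinates of the gradient in $\theta$, so
\[
    \ee\norm{\nabla \log f}^2 \leq \frac4\alpha \sum_x \int \norm{\nabla_\theta h_x}^2 d\theta
    = \frac{12}{\alpha\epsilon^2} \sum_k s(k)\lambda(k)\sigma(k) \leq \frac{12e}{\epsilon^2}.
\]
Both $\ee R(f)$ and $\log\ell$ are at most $2(m + \log(\ell N))$, so Theorem~\ref{thm:iso} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\Lambda = \log^3 n/\log^2(nQ)$. Suppose that $n\gamma^2 \leq 1/40$, and that $X(\nu_\theta) = X(\nu_{\theta'})$ with probability at least $1/2$ whenever $\theta$ and $\theta'$ are within distance $\gamma$ in every coordinate. We will bound $\gamma$.

Let $\ell$ be the largest power of $4$ not exceeding $n$, so that $\ell \geq \max(n/4,\sqrt n)$. Take $m = 3$ and $\epsilon = \gamma/6$. For each seed $\omega$, truncating $X(\nu_\theta,\omega)$ to $\ell$ tokens defines a deterministic algorithm. Let $\alpha_\omega$ be its stability, and let $N_\omega$ be its expected number of visited strings of length at most $\ell$.

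The points $\theta + \xi$ and $\theta + \xi'$ are within distance $\gamma$ in every coordinate. Each of the two outputs is unsafe with probability at most $1/10 + n\gamma^2 \leq 1/8$. Thus $\ee\alpha_\omega \geq 1/4$, and hence $\pp(\alpha_\omega \geq 1/8) \geq 1/8$. Also, $\ee N_\omega \leq (n+1)(Q+1)$. By Markov's inequality, some seed has both $\alpha_\omega \geq 1/8 > e^{-3}$ and $N_\omega \leq 16(n+1)(Q+1)$. Proposition~\ref{prop:noise} now gives $n\gamma^2 \leq C_3e^{-c_3\Lambda}$ for universal constants $C_3, c_3$.

If $2C_3e^{-c_3\Lambda} \leq 1/40$, choose $\gamma$ so that $n\gamma^2 = 2C_3e^{-c_3\Lambda}$. The agreement assumption must then fail for some pair $\theta,\theta'$. By Lemma~\ref{lem:kl} and the chain rule, this pair has $\dkl{\nu_\theta}{\nu_{\theta'}} \leq 12000C_3e^{-c_3\Lambda}$, as required.

Otherwise $e^{-c_3\Lambda}$ is bounded below by a universal constant. Take two models that differ only in the first token, which has mean $0.1$ in one and $0.9$ in the other. Their KL divergence is less than $2$, and any sampler with bias $1/10$ disagrees on them with probability at least $0.6$.
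\end{proof}

\section{Proofs from Section~\ref{sec:decoding}}\label{app:decoding}

\subsection{Proof of Proposition~\ref{prop:block}}

We use the following result of \citet{sun2025}; see also \citet[Section~2.1]{thomas2026}. From the current prefix $v$, block verification draws $x_1,\dots,x_\ell$ from the draft and queries the target along this string. It sets
\[
    a_0 = 1, \qquad a_t = \min\left( 1, \; a_{t-1} \frac{\nu(x_t | vx_{<t})}{\mu(x_t | vx_{<t})} \right),
\]
and accepts all $\ell$ tokens with probability $a_\ell$. It always emits at least one token, and iterating it gives a lossless decoder.

Take $\ell = \lfloor 1/(8\delta) \rfloor$, padding both models with uniform tokens beyond position $n$. A round uses at most $\ell + 1 \leq B$ queries. Let $L_t = \nu(x_{\leq t}|v)/\mu(x_{\leq t}|v)$, with $L_0 = 1$. By induction, $a_\ell = L_\ell/\max_{t \leq \ell} L_t$, so the whole block is accepted with probability $\ee_\nu[1/\max_{t \leq \ell} L_t]$.

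The chain rule and Pinsker's inequality bound the total variation distance between the two laws of the block by $\sqrt{\ell\delta/2} \leq 1/4$. The event $A = \{\max_t L_t > 2\}$ satisfies $\mu(A|v) \leq \nu(A|v)/2$, as one sees by decomposing it at the first crossing. Hence $\nu(A|v) \leq 1/2$, and each round accepts its whole block with conditional probability at least $1/4$. The expected number of rounds is at most $4\lceil n/\ell \rceil \leq Cn\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:decoding}}

In this proof $c \leq 1/4$ is the constant in the statement, to be chosen small, and the other constants do not depend on it. Put $\Lambda = \log^3(1/\delta)/\log^2 B$. By hypothesis,
\[
    c^{-1}\log\log(1/\delta) \leq \Lambda \leq \log(1/\delta).
\]
Suppose that the decoder takes fewer than $n\delta e^{c\Lambda}$ rounds in expectation on every $\delta$-close binary pair. Let $\ell$ be the largest power of $4$ not exceeding $e^{-c\Lambda}/(8\delta)$. Then $8\ell \leq \min(n,B)$, and $\ell \geq \delta^{-1/2} \geq 4$ if $c$ is small. Set
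\[
    \gamma = \sqrt{\delta/6000}, \qquad m = \lceil 3\log B \rceil, \qquad \epsilon = \gamma/m .
\]
Draw $\theta$ uniformly and let $\theta' = \theta + \xi$, with $\xi$ as in Appendix~\ref{app:lower}. Run the decoder with target $\nu_\theta$ and draft $\nu_{\theta'}$, and call its output $X$. This pair is $\delta$-close by Lemma~\ref{lem:kl}.

\paragraph{Many blocks are queried in a single round.}
For $0 \leq t < n$, let $r_t$ be the first round in which $X_{\leq t}$ is queried. The sequence $(r_t)$ is nondecreasing because the queried set is closed under prefixes. Call $s \in \{0,\dots,n-\ell-1\}$ \emph{good} if $r_s = r_{s+\ell}$ and positions $s+1,\dots,s+\ell$ of $X$ satisfy the safety condition for $\theta$.

Each increase of $(r_t)$ rules out at most $\ell$ values of $s$, and there are no more increases than rounds. Since the decoder is lossless, safety fails for a given $s$ with probability at most $\ell\gamma^2 \leq 1/8$. The expected number of good indices is therefore at least
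\begin{equation}\label{eq:good}
    n - \ell - \ell \cdot n\delta e^{c\Lambda} - \frac n8 \geq \frac n2 .
\end{equation}

\paragraph{Restricting to a subtree.}
For a string $v$ with $|v| \leq n - \ell - 1$, write $\theta_{\mathrm{in}} = (\theta_{vu})_u$ for the parameters in the subtree rooted at $v$, and $\theta_{\mathrm{out}}$ for the others. Each triple $(\omega,v,\theta_{\mathrm{out}})$ defines a deterministic algorithm with input $\theta_{\mathrm{in}}$. This algorithm runs the decoder with seed $\omega$, target $\nu_\theta$ and the \emph{uniform} draft model. It outputs $x \in \{0,1\}^\ell$ if the decoder's output begins with $vx$, and it fails if the output does not begin with $v$.

Let $A_{v,x}$, $\alpha_v$ and $N_v$ denote its sets $A_x$, its stability, and its expected number of visited strings of length at most $\ell$. All three depend on $(\omega,\theta_{\mathrm{out}})$. If it visits such a string $u$, then the decoder queries $vu$. The decoder queries at most $nB$ strings, and each is counted for at most $\ell + 1$ choices of $v$. Thus
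\begin{equation}\label{eq:visits}
    \sum_v \ee N_v \leq 2\ell nB .
\end{equation}

\paragraph{Some subtree has high stability.}
Return to the run with draft $\nu_{\theta'}$. Let $S_v$ be the set of $x \in \{0,1\}^\ell$ such that $vx$ is queried in the round in which $v$ is first queried, with $S_v$ empty if there is no such round. Then $\sum_v |S_v| \leq nB$. No extension of $v$ is queried before that round, so $S_v$ is a function of $(\omega,\theta_{\mathrm{out}},\theta')$.

Given these variables, $\theta_{\mathrm{in}}$ has the law of $\theta'_{\mathrm{in}}$ plus fresh noise, because $\theta$ is uniform and the noise is symmetric. By drafter invariance, $X$ is also the output with the uniform draft. The expected number of good indices therefore equals
\[
    \sum_v \ee \sum_{x \in S_v} (T\one_{A_{v,x}})(\theta'_{\mathrm{in}})
    \leq \Big( nB \sum_v \ee \sum_x (T\one_{A_{v,x}})(\theta'_{\mathrm{in}})^2 \Big)^{1/2}
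    = \Big( nB \sum_v \ee\alpha_v \Big)^{1/2}.
\]
The inequality is Cauchy--Schwarz. The last equality holds because $\theta'_{\mathrm{in}}$ is uniform and independent of $(\omega,\theta_{\mathrm{out}})$. With \eqref{eq:good} and \eqref{eq:visits}, this gives
\[
    \sum_v \ee\alpha_v \geq \frac{n}{4B} \geq \frac{1}{8\ell B^2} \sum_v \ee N_v \geq \frac{1}{B^3} \sum_v \ee N_v .
\]
Hence some triple has $\alpha_v > 0$ and $\alpha_v \geq N_v/B^3$. Its algorithm visits the empty string on some input. Whether this happens does not depend on the input, so $N_v \geq 1$. Since also $\alpha_v \leq 1$, we obtain $\alpha_v \geq B^{-3} \geq e^{-m}$ and $N_v \leq B^3$.

\paragraph{Conclusion.}
Apply Proposition~\ref{prop:noise} to this algorithm, on a tree of depth $n - |v|$. As $\delta^{-1/2} \leq \ell \leq B$, it gives $\ell\epsilon^2 \leq Ce^{-c_4\Lambda}$ for a universal constant $c_4 > 0$. The definitions of $\ell$ and $\epsilon$ give $\ell\epsilon^2 \geq e^{-c\Lambda}/(C\log^2 B)$. If $c \leq c_4/2$, it follows that
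\[
    \left( \log\frac1\delta \right)^{c_4/(2c)} \leq e^{c_4\Lambda/2} \leq C\log^2 B \leq C\log^3\frac1\delta .
\]
Since $\delta \leq c$, this is false when $c$ is sufficiently small. \qed

\end{document}
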